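# On the convergence of stochastic primal-dual hybrid gradient with a fixed seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic primal-dual hybrid gradient (SPDHG) algorithm converges almost surely on every convex problem and from every initial point. We ask whether the exceptional null set can be chosen once, so that one typical sequence of sampled indices works for all inputs. This is true for quadratic problems and false in general. We construct a single smooth, strongly convex, piecewise quadratic problem on which almost every index sequence makes SPDHG diverge exponentially from some initial point. From each fixed initial point, the same method converges linearly almost surely. The construction applies to uniform sampling of $n$ blocks whenever $C_0/n^2\le\tau\sigma\|A_i\|^2<1/n$, with $C_0$ an absolute constant. For any $n\ge2$, any probabilities and arbitrarily small step sizes, we also show that almost every index sequence gives unbounded iterates on some linearly constrained convex problem with a unique solution.

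## 1 Introduction

SPDHG was introduced by Chambolle et al. [3] for the problem

$$\min_{x\in\mathcal X}\ \sum_{i=1}^n f_i(A_ix)+g(x),\tag{1.1}$$

where $f_i,g$ are convex and $A_i:\mathcal X\to\mathcal Y_i$ are linear. Each iteration updates one dual block, whose index is drawn at random. Alacaoglu, Fercoq and Cevher [1] proved almost sure convergence of the iterates, linear convergence under metric subregularity, and $\mathcal O(1/k)$ ergodic rates.

Two steps of their analysis concern the order of quantifiers. Their convergence proof first obtains a null set for each solution, and then one null set for all solutions. Their gap bound moves a supremum inside an expectation. In both steps, the problem and the initial point are fixed before the indices are drawn.

The index sequence does not depend on the data, however. It can be drawn once, stored, and reused, which is the idealized form of fixing a random seed. This suggests the following question.

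> *Is there one set of index sequences, of probability one, along which SPDHG converges from all initial points, or on all convex problems?*

For each $k$, the $k$th iterate depends continuously on the initial point. One might therefore expect the density argument that handles all solutions to handle all initial points too. We show that this conclusion fails for almost every sequence.

### 1.1 Our contributions

We prove the following results, all in finite dimension and under the standard step size rule.

**Quadratic case.** Every normal index sequence gives linear convergence on all quadratic problems and from all initial points (Theorem 4.1).

**Strongly convex case.** There is one strongly convex-strongly concave problem on which every normal sequence gives exponential divergence from some initial point (Theorem 4.2). The ergodic averages diverge too. Thus none of the three types of guarantee in [1] holds simultaneously for all initial points.

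**General convex case.** The preceding result needs many blocks. If the objective may depend on the sequence, then two blocks suffice, and no reduction of the step sizes prevents the failure (Theorem 4.5).

Table 1 summarizes the results. They are consistent with [1], because the bad input depends on the sequence.

## 2 Preliminaries

### 2.1 Notation

The spaces $\mathcal X$ and $\mathcal Y=\prod_i\mathcal Y_i$ are Euclidean, and $z=(x,y)$. Index $i$ is drawn with probability $p_i>0$, and $P=\operatorname{diag}(p_i)$. We write $\mathbb E_k$ for expectation conditional on $i_1,\dots,i_{k-1}$, and $x^K_{av}=\frac1K\sum_{k=1}^Kx^k$.

The indicator of a set $\mathcal C$ is $\delta_{\mathcal C}$, the projection onto it is $\Pi_{\mathcal C}$, and the convex cone it generates is $\operatorname{cone}\mathcal C$. The polar of a closed convex cone $\mathcal K$ is $\mathcal K^\circ$. Moreau's decomposition states that $\Pi_{\mathcal K}(a+b)=a$ whenever $a\in\mathcal K$, $b\in\mathcal K^\circ$ and $a\perp b$.

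### 2.2 Solution

The set $\mathcal Z^\star$ of primal-dual solutions consists of the pairs with $-A^\top y\in\partial g(x)$ and $A_ix\in\partial f_i^*(y_i)$ for all $i$.

### 2.3 Normal sequences

A *word* is a finite string of indices. Cut an index sequence into consecutive pieces of length $\ell$. The sequence is *normal* if, for every $\ell$, each word $(w_1,\dots,w_\ell)$ has limiting frequency $p_{w_1}\cdots p_{w_\ell}$ among these pieces. By the strong law of large numbers, almost every sequence is normal.

## 3 Algorithm

**Algorithm 1 (SPDHG [3]).** Given $x^0$ and $y^0=y^1=\bar y^1$, repeat for $k\ge1$:

$$\begin{aligned}
x^k&=\operatorname{prox}_{\tau g}(x^{k-1}-\tau A^\top\bar y^k),\\
y^{k+1}_{i_k}&=\operatorname{prox}_{\sigma_{i_k}f^*_{i_k}}(y^k_{i_k}+\sigma_{i_k}A_{i_k}x^k),\qquad y_i^{k+1}=y_i^k\quad(i\ne i_k),\\
\bar y^{k+1}&=y^{k+1}+P^{-1}(y^{k+1}-y^k).
\end{aligned}$$

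Throughout, the step sizes satisfy

$$p_i^{-1}\tau\sigma_i\|A_i\|^2\le\gamma^2<1.\tag{3.1}$$

**Assumption 1.** The functions $f_i,g$ are proper, lower semicontinuous and convex. Problem (1.1) has a solution, and $0\in\operatorname{ri}(\operatorname{dom}f-A\operatorname{dom}g)$, where $f(y)=\sum_if_i(y_i)$.

**Fact 3.1** ([1, Section 4]). *Let Assumption 1 hold, fix the initial point, and draw the indices independently.*

1. *The iterates are bounded in $L^2$ and converge almost surely to a point of $\mathcal Z^\star$.*
2. *If $g$ and all $f_i^*$ are strongly convex, then $\mathbb E\|z^k-z^\star\|^2$ decays geometrically.*
3. *If $f=\delta_{\{b\}}$, then $\mathbb E\|Ax^K_{av}-b\|=\mathcal O(1/K)$.*

## 4 Convergence

### 4.1 Quadratic problems

We begin with the case in which the answer is positive.

**Theorem 4.1.** *Let Assumption 1 hold. Suppose each of $g,f_1,\dots,f_n$ is a convex quadratic plus the indicator of an affine subspace. Then SPDHG converges linearly to a solution along every normal sequence and from every initial point.*

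*Proof.* The proximal maps are affine, so $z^{k+1}=T_{i_k}z^k$ with affine maps $T_i$. These maps fix the affine set $\mathcal Z^\star$ pointwise. Translate a solution to the origin. The possible values of $z^1$ then form the invariant subspace $\mathcal W=\operatorname{dom}g\times\mathcal Y$.

Let $\tilde T_w$ be the map that a word $w$ induces on $\mathcal W/\mathcal Z^\star$. Fact 3.1, applied to a basis of $\mathcal W$, shows that $\|\tilde T_{i_1\cdots i_\ell}\|$ is bounded in $L^2$ and tends to zero almost surely. Its mean therefore tends to zero. By Jensen's inequality, there are $\ell$ and $\epsilon>0$ with
$$\mathbb E\log(\|\tilde T_{i_1\cdots i_\ell}\|+\epsilon)<0.$$
Along a normal sequence, the average of this logarithm over consecutive pieces tends to its expectation. Hence $\operatorname{dist}(z^k,\mathcal Z^\star)$ decays geometrically. So does $\|z^{k+1}-z^k\|$, which is at most a constant times that distance. ∎

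### 4.2 Divergence on a fixed strongly convex problem

Theorem 4.1 does not extend to piecewise quadratic functions.

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $p_i=1/n$, $\sigma_i=\sigma$, and*
$$C_0/n^2\le\tau\sigma<1/n.$$
*There is an instance of (1.1) with $A_i=I$, with $g$ a positive definite quadratic form, and with $f_i=\frac L2\operatorname{dist}^2(\cdot,\mathcal C_i)$ for polyhedral convex cones $\mathcal C_i$, such that:*

1. *From every initial point, SPDHG converges linearly to $0$ along almost every index sequence.*
2. *For every normal sequence there is $x^0$ such that SPDHG, started at $(x^0,0)$, satisfies*
$$\min\{\|x^k\|,\|x^k_{av}\|\}\ge2^{k/(C_0n)}\quad\text{for all large }k.$$

The mechanism is as follows. A dual block that is not sampled for a long time keeps pushing $x$ in a fixed direction, which can amplify $x$ considerably. For a given block such a wait is unlikely, but among many blocks some are usually about to wait. We arrange that the initial point determines which blocks become active, and when.

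**The instance.** Put $\gamma^2=n\tau\sigma$, $\eta=1/500$ and $\Gamma=10^6$. Let $\ell\ge2\Gamma$ be a large absolute integer, and set
$$F=\ell n,\qquad H=\ell^2n,\qquad r=3^{-1/H},\qquad M=\lceil\gamma^{-2}\rceil,\qquad\kappa=\frac{\Gamma}{\ell M\gamma^2}\le\frac12 .$$
Let $\mathcal S$ be the family of $M$-element subsets of $\{1,\dots,n\}$. Write $x=(s,v)\in\mathbb R\times\mathbb R^{\mathcal S}$, and let $(e_S)$ be the standard basis of $\mathbb R^{\mathcal S}$. Take
$$g(s,v)=\frac{(r^{-2}-1)s^2+(r^{-1}-1)\|v\|^2}{2\tau},\qquad R(s,v):=\operatorname{prox}_{\tau g}(s,v)=(r^2s,rv).$$

Let $c_S=(\frac1{10},e_S)$, and let $\Pi_S$ be the orthogonal projector onto $c_S^\perp$. Choose a polytope $\mathcal B$ lying between the balls of radii $\eta$ and $2\eta$ about the origin. Define
$$\mathcal G_S=\{(1,0)\}\cup\{(\tfrac15,e_{S'}):S'\ne S\},\qquad
\mathcal K_S=\operatorname{cone}\big(-\Pi_S(\mathcal G_S+\mathcal B)\big),\qquad
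\mathcal K_i=\sum_{S\ni i}\mathcal K_S .$$
Finally, take $\mathcal C_i=\mathcal K_i^\circ=\bigcap_{S\ni i}\mathcal K_S^\circ$, and define $L$ by $(1+\sigma/L)^{-1}=\kappa$.

Then $f_i^*=\delta_{\mathcal K_i}+\frac1{2L}\|\cdot\|^2$ is strongly convex. Part 1 of the theorem follows from Fact 3.1 and the Borel–Cantelli lemma. With $u_i=y_i/\sigma$ and $U=\gamma^2\sum_iu_i$, Algorithm 1 becomes the positively homogeneous iteration

$$u_{i_k}^{k+1}=\kappa\,\Pi_{\mathcal K_{i_k}}(u^k_{i_k}+x^k),\qquad
x^{k+1}=R\Big(x^k-\tfrac1nU^{k+1}-(U^{k+1}-U^k)\Big).\tag{4.1}$$

The first lemma locates the points that leave a block inactive.

**Lemma 4.3.** *Let $S,S'\in\mathcal S$ and $d\in\mathcal X$.*

- *(a) If $s\ge\frac15$ and $\|d\|\le\eta(s+\frac45)$, then $x=(s,e_{S'})+d$ belongs to every $\mathcal C_i$, and $-\Pi_Sx\in\mathcal K_S$ for $S\neq S'$.*
- *(b) If $s\ge\frac1{20}$ and $\|d\|\le\eta$, then $(s,e_S)+d\in\mathcal C_i$ for every $i\notin S$.*
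- *(c) The vector $c_S$ belongs to every $\mathcal C_i$.*

*Proof.* Let $\mathcal H_S=\{(1,0),(\frac15,e_S)\}\cup\{(\frac1{20},e_{S'}):S'\ne S\}$. For $a=(s_a,v_a)\in\mathcal G_S$ and $b=(s_b,v_b)\in\mathcal H_S$, we have $(v_a)_S=0$ and $\langle v_a,v_b\rangle\ge0$. Therefore
$$\langle\Pi_Sa,b\rangle\ge\frac{s_a\big(s_b-(v_b)_S/10\big)}{1.01}\ge\frac1{101}.$$
Since $\|a\|,\|b\|\le1.02$, the left side stays positive when $a$ moves by at most $2\eta$ and $b$ by at most $\eta$. Consequently, for $t_b\ge0$,
$$\sum_{b\in\mathcal H_S}t_bb+d\in\mathcal K_S^\circ\quad\text{whenever}\quad\|d\|\le\eta\sum_bt_b .$$
By the definition of $\mathcal K_S$, the map $-\Pi_S$ sends the corresponding perturbed combinations of $\mathcal G_S$ into $\mathcal K_S$.

Parts (a) and (b) follow by writing $(s,e)=(s_0,e)+(s-s_0)(1,0)$ with $s_0=\frac15$ or $s_0=\frac1{20}$. For (c), we have $c_S\perp\mathcal K_S$, and $c_S\in\operatorname{cone}\mathcal H_{S'}$ for $S'\ne S$. ∎

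Define the launch and target sets
$$\mathcal L_S=\{(s,v):|s-\tfrac1{10}|\le\tfrac\eta4,\ \|v-e_S\|\le\tfrac\eta4\},\qquad
\mathcal T_S=\{(s,v):s\ge\tfrac15,\ \|v-e_S\|\le\tfrac\eta4\}.$$
The next lemma shows that one long wait of the blocks in $S$ can carry $x$ to any target, with all dual variables returning exactly to zero.

**Lemma 4.4.** *Consider a word of length $F$ in which each $i\in S$ occurs exactly twice, once among the first $n$ positions and once among the last $n$. Let $S'\ne S$ and $x'=(s',v')\in\mathcal T_{S'}$. There are $\lambda\in[s'/11,s'/9]$ and $x\in\lambda\mathcal L_S$ such that (4.1), run along this word, takes $(x,0)$ to $(x',0)$. The first coordinate of the primal iterate stays at least $\lambda/20$.*

*Proof.* Number the steps $0,\dots,F-1$. All implied constants are absolute and independent of $\ell$.

We first study a linear model, with the primal update of (4.1) and the following dual rule. At the first occurrence of $i\in S$, set $u_i=\kappa\Pi_Sx^k$. At the second, set $u_i=0$. Leave all other blocks at zero. Summing the primal recursion gives

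$$x^k=x^0-\frac1n\sum_{l=1}^kU^l-U^k-(R^{-1}-I)\sum_{l=1}^kx^l,\qquad\|R^{-1}-I\|\le\frac3H.\tag{4.2}$$

Since $M\gamma^2\kappa=\Gamma/\ell$, we always have $\|U^l\|\le(\Gamma/\ell)\max_{k\le n}\|x^k\|$. For large $\ell$, (4.2) thus gives $x^k=x^0+\mathcal O(\|x^0\|/\ell)$ for $k\le n$. It follows that
$$U^l=\frac\Gamma\ell\Pi_Sx^0+\mathcal O(\|x^0\|/\ell^2)\qquad(n\le l\le F-n).$$
The last term of (4.2) is $\mathcal O(\max_k\|x^k\|/\ell)$. Hence $\max_k\|x^k\|=\mathcal O(\|x^0\|)$, and

$$x^k=x^0-\frac kF\,\Gamma\,\Pi_Sx^0+\mathcal O(\|x^0\|/\ell)\qquad(0\le k\le F).\tag{4.3}$$

The inverse of $I-\Gamma\Pi_S$ has norm one. For large $\ell$, the linear map $x^0\mapsto x^F$ is therefore invertible. Since $\|x'\|\le7s'$, the preimage of $x'$ is

$$x^0=\lambda c_S-\frac{\Pi_Sx'}{\Gamma-1}+\mathcal O(s'/\ell),\qquad\lambda=\frac{s'/10+v'_S}{1.01}.\tag{4.4}$$

Here $|v'_S|\le s'/400$, so $\lambda\in[s'/11,s'/9]$. As $77/(\Gamma-1)<\eta/4$, we get $x^0\in\lambda\mathcal L_S$ for large $\ell$. Equation (4.3) now reads

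$$x^k=(1-k/F)\,x^0+(k/F)\,x'+\mathcal O(s'/\ell),\tag{4.5}$$

which gives the bound on the first coordinate.

It remains to check that (4.1) follows the linear model at each step. There are three cases.

*First occurrence of $i\in S$.* By (4.4) and (4.5), $\langle x^k,c_S\rangle>0$ and
$$(\Gamma-1)\Pi_Sx^k=-\Pi_S\big(x'+\mathcal O(s'/\ell)\big).$$
Lemma 4.3(a) puts $\Pi_Sx^k$ in $\mathcal K_S\subset\mathcal K_i$. Part (c) puts $x^k-\Pi_Sx^k$ in $\mathcal K_i^\circ$. Moreau's decomposition gives $\Pi_{\mathcal K_i}x^k=\Pi_Sx^k$.

*An index $i\notin S$.* By (4.5), $x^k$ is a convex combination of $x^0+d$ and $x'+d$, where $d=\mathcal O(s'/\ell)$. These points lie in $\mathcal C_i$ by parts (b) and (a), respectively. Thus $u_i$ stays zero.

*Second occurrence of $i\in S$.* Now $x^k=x'+\mathcal O(s'/\ell)$ and $\|u_i^k\|\le7s'/(\Gamma-1)+\mathcal O(s'/\ell)$. Part (a) gives $u_i^k+x^k\in\mathcal C_i$, so $u_i$ is reset to zero. ∎

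*Proof of Theorem 4.2.* Only part 2 remains. Cut the sequence into *frames* of length $H+F$. Call an index *isolated* in a frame if it occurs there exactly twice, once in positions $H+1,\dots,H+n$ and once in the last $n$ positions. Call a frame *good* if it has at least $M+1$ isolated indices.

In a random frame, a given index is isolated with probability
$$(1-1/n)^{H+F-2}\ge q:=4^{-\ell^2-\ell}.$$
Changing one entry changes the number of isolated indices by at most two. By the Efron–Stein inequality, its variance is at most $2(\ell^2+\ell)n$. Since $n\ge C_0\gamma^{-2}$, Chebyshev's inequality shows that, for large $C_0$, this number is at least $qn/2\ge M+1$ with probability at least $3/4$.

Fix a normal sequence. Its good frames have a limiting frequency of at least $3/4$. Let $k_j$ be the time of position $H+1$ in the $j$th good frame. Choose sets $S_j\in\mathcal S$ of indices isolated in that frame, with $S_{j+1}\ne S_j$.

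We build a trajectory backwards. Fix $J$, and put $x^{k_J}=c_{S_J}$ and $u^{k_J}=0$. Suppose that $x^{k_{j+1}}=\lambda_{j+1}(s,v)$ with $(s,v)\in\mathcal L_{S_{j+1}}$. Let $D_j=k_{j+1}-k_j-F\ge H$. For $0\le D\le D_j$, set the dual variables to zero and put
$$x^{k_{j+1}-D}=R^{-D}x^{k_{j+1}}=\lambda_{j+1}r^{-D}(r^{-D}s,\,v).$$

This is a piece of a trajectory of (4.1). Indeed, for $1\le D\le H$ the sampled index is outside $S_{j+1}$, so Lemma 4.3(b) applies. For $D\ge H$ we have $r^{-D}s\ge3s>\frac15$, so Lemma 4.3(a) applies.

The point with $D=D_j$ belongs to $\lambda_{j+1}r^{-D_j}\mathcal T_{S_{j+1}}$. Lemma 4.4 and homogeneity extend the trajectory back to a point $x^{k_j}\in\lambda_j\mathcal L_{S_j}$, with zero dual variables, where

$$\lambda_j\le\frac s9\,r^{-2D_j}\lambda_{j+1}\le\frac1{80}\,r^{-2(k_{j+1}-k_j)}\lambda_{j+1}.\tag{4.6}$$

Before time $k_1$, use powers of $R^{-1}$ in the same way.

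Rescale so that $\lambda_1=1$. Then $x^0$ lies in the compact set $R^{-k_1}\mathcal L_{S_1}$. All first coordinates $s^k$ are positive. By (4.6), for $k_j\le k<k_{j+1}$ and $j<J$,

$$s^k\ge\tfrac1{20}\min(\lambda_j,\lambda_{j+1})\ge\tfrac1{20}\,80^{\,j-1}r^{2k_{j+1}}.\tag{4.7}$$

Take a cluster point of these initial points as $J\to\infty$. By continuity, its trajectory has $s^k\ge0$ and satisfies the outer inequality in (4.7) for every $j$.

Finally, $k_{j+1}/k_j\to1$, $\lim_jj(H+F)/k_j\ge3/4$, and $r^{2(H+F)}\ge1/10$. Since $80^{3/4}/10>5/2$, we obtain $s^k\ge(5/2)^{k/(H+F)}$ for large $k$. The first coordinate of $x^k_{av}$ is at least $s^k/k$. Taking $C_0\ge\ell^2+\ell$ completes the proof. ∎

The example does not rely on a growing condition number. The ratio of $L$ to the strong convexity constant of $g$ is at most $2\Gamma\ell$, independently of $n$.

### 4.3 Divergence for any sampling probabilities and step sizes

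Theorem 4.2 leaves out a small number of blocks, nonuniform probabilities and very small step sizes. The next theorem covers all of these, with an objective that depends on the sequence.

**Theorem 4.5.** *Let $n\ge2$, the probabilities $p_i$, the step sizes $\tau,\sigma_i$, and $\gamma\in(0,1)$ be arbitrary. There are $\alpha>0$, a matrix $A$ satisfying (3.1), a point $x^0$, and a set $\mathcal I$ of index sequences of probability one with the following property.*

*For any countable collection of sequences in $\mathcal I$, there is a convex Lipschitz function $g$ such that*
$$\min_x\ g(x):\ Ax=0$$
*has a unique primal-dual solution, while SPDHG started at $(x^0,0)$ satisfies*
$$\limsup_{k\to\infty}k^{-\alpha}\|Ax^k\|=\infty$$
*along every sequence in the collection.*

In particular, $K\|Ax^K_{av}\|$ is unbounded along these sequences, so the ergodic rate also fails. A countable pool of seeds does not help.

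The proof is in Section 7. Its idea is that, near the solution, $g$ confines $x$ to a subspace on which SPDHG acts as a chain of slow oscillators. The choice of subspace determines their frequencies. With a small but useful probability, a stretch of the sequence resonates with some choice of frequencies and amplifies a tiny perturbation. We delay the perturbation until such a stretch arrives, and repeat the construction at smaller and smaller scales.

## 5 Related works

*Convergence of SPDHG.* The original analysis [3] gives almost sure convergence in Bregman distance. Convergence of the iterates is due to [1]. Gutierrez, Delplancke and Ehrhardt [10] extend it to arbitrary samplings and, in the weak sense, to Hilbert spaces. Xiao and Liu [15] study a version that also samples primal blocks. To our knowledge, all existing guarantees fix the input before the sampling, and the question studied here has not been considered for SPDHG.

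The argument making the null set independent of the solution is that of Combettes and Pesquet [5], as used in [1]. Up to a constant, the range in Theorem 4.2 is the whole range between (3.1) and the smaller step sizes that the methods of [8, 12] need on dense problems; see [1, Table 1].

*Deterministic orders.* For finitely many continuous paracontractions with a common fixed point, every order that uses each map infinitely often converges [7]. Particular orders can be bad for other methods: cyclic multiblock ADMM can diverge [4], and failures of nonrandom orders for SAG and Finito are reported in [6]. In our results, the bad orders have probability one under the very distribution for which the method is designed.

*Random dynamics.* The distinction between attracting each point and attracting whole sets is standard for random dynamical systems [9]. The closest antecedent of Theorem 4.2 is the work of Li and Scheutzow [13]. They construct a stochastic differential equation that is nonexplosive from each point but explodes from a noise-dependent point. We borrow their principle of letting the initial point select among nearly independent responses to one noise. Here it has to be realized with convex functions and a system that contracts in mean square.

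The return of trajectories towards the $s$-axis in Section 4.2 is modeled on Marotto's snap-back repellers [14]. Section 7 uses classical parametric resonance and the second moment method for mixtures of measures [2, 11].

## 6 Conclusions and open questions

Almost sure convergence of SPDHG cannot be made simultaneous over initial points, even for smooth, strongly convex problems. The sequences that work on all quadratic problems have probability one. For every $n\ge2$, those that work on all convex problems satisfying (3.1) have probability zero.

Our constants and dimensions are very large, and the bad inputs are built from the sequence. The results concern what a fixed seed can guarantee, and do not predict failure on data chosen independently of it. Three questions remain open.

- Does Theorem 4.2 hold with two blocks?
- Does it hold with one-dimensional blocks?
- Is there any index sequence along which SPDHG converges on all convex problems?

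## 7 Appendix: proof of Theorem 4.5

The symbols introduced here are independent of those in Section 4.2.

### 7.1 The instances

**Normalization.** Replace $x$ by $x/\sqrt\tau$, and rescale the argument of $g$ accordingly. Put $u_i=y_i/\sqrt{\sigma_ip_i}$ and $B_i=\sqrt{\tau\sigma_ip_i}A_i$. Let $D_i$ be $p_i^{-1}$ times the orthogonal projector onto block $i$. For the constraint $Ax=0$, a step with index $i$ is

$$u^+=u+D_iBx,\qquad x^+=\operatorname{prox}_g\big(x-B^\top u^+-B^\top D_i^2Bx\big).\tag{7.1}$$

For each $i\ge3$, add a scalar variable on which $g$ does not depend, and let $B_ix$ be $\gamma p_i$ times that variable. This variable and $u_i$ start at zero and stay there. We omit them and put $D_i=0$.

Let $\underline p=\min(p_1,p_2)$ and $\mu=\gamma\underline p$. On the remaining variables, $\|B\|\le\mu$ implies (3.1) and $\|D_iB\|\le\gamma$.

**Constants.** Let $M_i$ be the map (7.1) on $v=(\xi,\pi)\in\mathbb R^2$ when $g=0$, $B=\mu$, and the dual scalar $\pi$ belongs to block 1. Then $M_2v=(\xi-\mu\pi,\pi)$, and the second coordinate of $M_1v$ is $\pi+\mu\xi/p_1$.

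The words $22\cdots2$ and $12\cdots2$ of length $J$ thus give first coordinates $-J\mu\pi$ and $-J\mu(\pi+\mu\xi/p_1)$, up to errors of order $\|v\|$ uniformly in $J$. Fix $J$ so that

$$\text{for every }v,\text{ one of these words gives a first coordinate of modulus at least }3\|v\|.\tag{7.2}$$

Set $\kappa=\lceil5J\log_2(1/\underline p)\rceil$, $\lambda=2^{3\kappa+26}$ and $\ell=\log\lambda$. We will choose a small $\delta>0$, a large integer $m$, and a small $\eta\in(0,\mu)$, in this order.

The letter $C$ denotes constants depending only on $p$ and $\gamma$. The symbol $\mathcal O_*(a)$ denotes a term of norm at most $Ca$.

**The matrix.** The variables are
$$x=(\xi,h,s),\quad h=(h',h'')\in\mathbb R^{2m}\times\mathbb R^{2m},\qquad u=(\pi,w)\in\mathbb R\times\mathbb R^{2m},$$
where $\xi,s$ are scalars. We set $Bx=(\mu\xi,\eta h'')$ and $x^0=(0,0,1)$.

Let $e_0,\dots,e_{2m}$ be the standard basis of the dual space, and let $d=m^{-1/2}\sum_{r=1}^m(-1)^re_r$. Block 1 is spanned by the orthonormal vectors
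$$\cos\eta\,e_0+\sin\eta\,d,\qquad\tfrac12(e_r+e_{m+r}+e_{r+1}-e_{m+r+1})\quad(1\le r<m).$$
Block 2 is its orthogonal complement. Let $\Sigma$ be the $w$-by-$w$ block of $D_1-D_2$. For $1\le r<m$ and small $\eta$,

$$\Sigma_{r,r+1}=\varsigma:=(p_1^{-1}+p_2^{-1})\Big(\frac14-\frac{\sin^2\eta}m\Big)\ge\frac{p_1^{-1}+p_2^{-1}}5\ge\frac45.\tag{7.3}$$

**The objectives.** We define a countable tree of functions, with root $g_0=0$ and $G_0=0$. A child $g_j$ of $g_{j-1}$ is specified by three parameters:

- $\omega=2^{-L}$, where $L$ is a sufficiently large multiple of $m-1$;
- $\theta\in\Theta=\{\omega,2\omega,\dots,1\}^{2m}$;
- $t\in\mathcal T=\{\omega^{-\kappa-8}+l\omega^{-3}:0\le l<\omega^{-\kappa-5}\}$.

Let $\Omega=\operatorname{diag}(\omega_r)$ with $\omega_r=\omega+\omega^{3/2}\theta_r$. Let $\mathcal V$ be the range of the isometry
$$R_\theta a=\big((I-\Omega^2/\eta^2)^{1/2}a,\ \Omega a/\eta\big).$$
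Put $T_0=4$ if $j=1$, and $T_0=\lceil2/\nu_{j-1}\rceil+4$ otherwise. Set $\nu=\nu_j=2^{-j}/(t-T_0)$. We take $L$ large enough that $\nu\le2^{-j}\omega^7$. With $c=(e_1,0)\in\mathbb R^{4m}$, define

$$\begin{gathered}
G_j=\max\{G_{j-1}-\omega,\ \omega\operatorname{dist}(\cdot,\mathcal V)\},\qquad g_j(x)=G_j(h-\psi_j(s)c)+\varphi_j(s),\\
\varphi_j(s)=\sum_{l\le j}\nu_l(|s|-2^{-l})_+,\qquad\psi_j(s)=\sum_{l\le j}\nu_l^2(|s|-2^{-l})_+ .
\end{gathered}$$

Each $G_j$ is convex, nonnegative and 1-Lipschitz, and vanishes at zero. Write it as a supremum of affine functions with slopes $\|q\|\le1$. Since $\nu_l-\nu_l^2\langle q,c\rangle\ge0$, this expresses $g_j$ as a supremum of convex functions. The $g_j$ are uniformly Lipschitz, and

$$|g_j(x)-g_{j-1}(x)|\le C\omega(1+\|x\|).\tag{7.4}$$

Moreover, $G_j\ge\omega\operatorname{dist}(\cdot,\mathcal V)$, with equality on the ball of radius $\omega$. Hence

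$$q\in\partial G_j(h)\quad\text{if }h\in\mathcal V,\ q\perp\mathcal V,\ \|h\|,\|q\|\le\omega.\tag{7.5}$$

In particular, $\operatorname{prox}_{G_j}=\Pi_{\mathcal V}$ on that ball.

Until Section 7.6, the parent $g_{j-1}$ is fixed. The symbols $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $\omega\to0$, uniformly in $\theta,t$. Call $\theta$ *generic* if the sums $\omega_r+\omega_{r'}$, $r\le r'$, are pairwise at least $\omega^{7/4}$ apart. A fraction $1-o(1)$ of $\Theta$ is generic.

### 7.2 A perturbation at a prescribed time

The variable $s$ serves as a timer. For fixed $h$, the function $s\mapsto g_j(x)$ is constant on $[-2^{-j},2^{-j}]$. Its slopes lie in $[\nu-\nu^2,\nu+\nu^2]$ on $(2^{-j},2^{1-j})$. For $j>1$, they are at least $\nu_{j-1}/2$ further to the right.

Optimality of the proximal step in $s$ therefore gives the following, for every index sequence. The timer enters $[2^{1-j}-\nu-\nu^2,\,2^{1-j}]$ by time $T_0-4$. It then decreases by $\nu\pm\nu^2$ per step, except for a possibly shorter last step. It reaches $2^{-j}$ at a time in $[t-T_0-2,\,t]$ and stays there.

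From now on, $h$ denotes $h-\psi_j(s)c$, we write $x=(\xi,h)$, and $G=G_j$ is regarded as a function of $x$. Since $Bc=0$, optimality of the proximal step in $h$ gives (7.1) for $G$, with an extra term $F_kc$ inside the proximal map. Here $F_k=\psi_j(s^k)-\psi_j(s^{k+1})$. We have $F_k=0$ for $k\ge t$, and $|F_k-\nu^3|\le b_k$ for $k<t$, where

$$b_k=\begin{cases}1,&k<T_0,\\ \nu^4,&T_0\le k\le t-2T_0,\\ \nu^3,&t-2T_0<k<t.\end{cases}$$

When $h=R_\theta a\in\mathcal V$, write $\zeta=a+\mathrm iw\in\mathbb C^{2m}$ and $v=(\xi,\pi)$. For $1\le r\le m$, call such a state *$r$-loaded* if
$$|\zeta_r|\ge\tfrac12\|\zeta\|>0,\qquad\|v\|\le\omega^{1/2}\|\zeta\|.$$

**Lemma 7.1.** *With probability $1-o(1)$, the state of the child $(\omega,\theta,t)$ at time $t$ is 1-loaded, and $\omega^{3\kappa+24}\le\|\zeta\|<\omega^2$.*

*Proof.* Let $\Pi$ be the projector onto $\mathbb R\times\mathcal V$. Put
$$u^\circ=\nu^3\omega_1^{-1}(1-\omega_1^2/\eta^2)^{1/2}e_1,\qquad q^\circ=\nu^3c-B^\top u^\circ.$$
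Then $\Pi q^\circ=0$ and $\|q^\circ\|\le\omega/2$. Define
$$\tilde u=u-u^\circ,\qquad\bar x^{k+1}=x^k-B^\top D_{i_k}^2Bx^k+(F_k-\nu^3)c,\qquad V_k=\|\bar x^k\|^2+\|\tilde u^k\|^2 .$$
The proximal step gives $\bar x^k-x^k=B^\top\tilde u^k+q^k$, with $q^k+q^\circ\in\partial G(x^k)$.

Expand the squares, using $\mathbb ED_i=I$, $\|D_iB\|\le\gamma$ and $\mathbb E\|D_iBx\|^2\ge\|Bx\|^2$. Treat the term $(F_k-\nu^3)c$ by Minkowski's inequality. This gives

$$\begin{gathered}(\mathbb E_kV_{k+1})^{1/2}\le(V_k-W_k)^{1/2}+b_k,\\ W_k=\|\bar x^k-x^k\|^2+2\langle q^k,x^k\rangle+(1-\gamma^2)\|Bx^k\|^2\le V_k.\end{gathered}\tag{7.6}$$

Monotonicity of $\partial G$, tested against the pairs in (7.5), gives
$$2\langle q^k,x^k\rangle\ge\omega\big(\|\Pi q^k\|+\|x^k-\Pi x^k\|\big).$$
On $\mathbb R\times\mathcal V$, the matrix $B$ acts as $\operatorname{diag}(\mu,\Omega)$. Therefore
$$\omega\|\Pi x^k\|\le\|Bx^k\|+\|x^k-\Pi x^k\|,\qquad\omega\|\tilde u^k\|\le\|\bar x^k-x^k\|+\|\Pi q^k\|.$$
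Together these give $\sqrt{V_k}\le C\omega^{-1}(\sqrt{W_k}+W_k/\omega)$. For small $\omega$, it follows that $W_k\ge2\omega^7V_k$ whenever $V_k\le\omega^{-2}$.

By (7.6), $\sqrt{V_k}+\sum_{k\le l<t}b_l$ is a nonnegative supermartingale with initial value $\mathcal O(1)$. Thus $\max_{k\le t}V_k\le\omega^{-2}$ with probability $1-\mathcal O(\omega)$.

Let $m_k$ be the $L^2$ norm of $\sqrt{V_k}$ on the event that $V_l\le\omega^{-2}$ for all $l<k$. Then $m_{k+1}\le(1-\omega^7)m_k+b_k$, so
$$m_t\le\mathcal O(e^{-\omega^7t})+\omega^{-7}\nu^4+2T_0\nu^3=\mathcal O(\nu^3).$$
Hence $\sqrt{V_t}\le\omega^{-1/4}\nu^3$ with probability $1-o(1)$.

On this event, (7.5) gives $x^t=\Pi(\bar x^t-B^\top\tilde u^t)$. The state is then within $\mathcal O(\omega^{3/4})\|u^\circ\|$ of $(0,u^\circ)$. The claim follows because $\|u^\circ\|$ is of order $\omega^{3\kappa+23}$. ∎

### 7.3 Resonance

After time $t$, suppose that $h\in\mathcal V$ and $\|\zeta\|+\|v\|\le\omega/C$. By (7.5), the step is then linear. With $X=(\xi,a)$ and $\Lambda=\operatorname{diag}(\mu,\Omega)$, it is

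$$u^+=u+D_i\Lambda X,\qquad X^+=X-\Lambda u^+-\Lambda D_i^2\Lambda X.\tag{7.7}$$

Writing $[\cdot]_w$ for the $w$-component, we obtain

$$\begin{aligned}
v^+&=M_iv+\mathcal O_*(\eta^2\|v\|+\eta\omega\|\zeta\|),\\
\zeta^+&=e^{\mathrm i\Omega}\zeta+\mathrm i\,[(D_i-I)\Lambda X]_w+\mathcal O_*(\omega^2\|\zeta\|+\omega\|v\|).
\end{aligned}\tag{7.8}$$

A *window* consists of $T=\lceil\delta\omega^{-2}\rceil$ steps, numbered from zero. For $1\le r<m$ and a sign $\varepsilon$, we *bias* the window by drawing indices 1 and 2 with probabilities $p_1+\beta_k$ and $p_2-\beta_k$, where

$$\beta_k=\frac{4\varepsilon\ell}{\varsigma\omega T}\cos(\varpi_rk),\qquad\varpi_r=\omega_r+\omega_{r+1}.\tag{7.9}$$

Superscripts below count steps within the window.

**Lemma 7.2.** *Let $\delta,\eta$ be small, with thresholds independent of $m$, and let $\omega$ be small. Suppose $\theta$ is generic and the initial state is $r$-loaded, with $r<m$ and $\|\zeta^0\|\le\omega^2$. For a suitable sign $\varepsilon$, the following holds with biased probability at least $1/2$. The final state is both $r$-loaded and $(r+1)$-loaded, and*
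$$\tfrac14\lambda\|\zeta^0\|\le\|\zeta^T\|\le2\lambda\|\zeta^0\|.$$

*Proof.* We analyze (7.7), and check at the end that it agrees with SPDHG. Let $Z$ be the $L^2$ norm of $\max_{k\le T}\|\zeta^k\|$.

Put $|v|^2=(\xi+\mu\pi)^2+\pi^2$. The computation in (7.6), applied to $M_i$, gives
$$\sum_ip_i|M_iv|^2\le|v|^2-\mu^2\pi^2-(1-\gamma^2)\mu^2\xi^2 .$$
Since $\beta_k=o(1)$ and $\eta$ is small, (7.8) yields a constant $\vartheta<1$, depending only on $p,\gamma$, such that

$$\|v^k\|_{L^2}\le C\big(\vartheta^k\|v^0\|+\eta\omega Z\big).\tag{7.10}$$

The biased mean of $D_i-I$ is $\beta_k(D_1-D_2)$. Hence $\hat\zeta^k=e^{-\mathrm i\Omega k}\zeta^k$ satisfies
$$\hat\zeta^{k+1}=\hat\zeta^k+\frac\ell TH_k\hat\zeta^k+N_k+E_k,\qquad
H_k\zeta=\frac{4\varepsilon}\varsigma\cos(\varpi_rk)\,\mathrm i\,e^{-\mathrm i\Omega k}\Sigma\operatorname{Re}(e^{\mathrm i\Omega k}\zeta).$$
Here $\|H_k\|\le C$, the $N_k$ are martingale differences, and
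$$\|N_k\|\le C(\omega\|\zeta^k\|+\|v^k\|),\qquad
\|E_k\|\le\big(C\omega^2+o(1/T)\big)\|\zeta^k\|+C(\omega+\eta|\beta_k|)\|v^k\|.$$
By (7.10) and Doob's inequality, the maximal partial sum of $N_k+E_k$ has $L^2$ norm at most $C(\sqrt\delta+\ell\eta^2+o(1))Z$.

Expand $H_k$ in exponentials. By genericity and (7.3), its constant part is
$$\bar H\zeta=\varepsilon\,\mathrm i\,(\bar\zeta_{r+1}e_r+\bar\zeta_re_{r+1}),$$
and every other frequency has modulus at least $\omega^{7/4}$. The partial sums of $H_k-\bar H$ are therefore $\mathcal O(\omega^{-7/4})=o(T)$.

Put $\zeta_*^k=(I+\frac\ell T\bar H)^k\zeta^0$. Summation by parts shows that $\frac\ell T\sum_{l<k}(H_l-\bar H)\zeta_*^l=o(1)\|\zeta^0\|$. Gronwall's inequality now gives

$$\Big\|\max_{k\le T}\|\hat\zeta^k-\zeta_*^k\|\Big\|_{L^2}\le e^{C\ell}\big(\sqrt\delta+\eta^2+o(1)\big)Z.\tag{7.11}$$

Choose $\delta,\eta$ so that the right side is at most $Z/(400\lambda)$. Since $\|\zeta_*^k\|\le\lambda\|\zeta^0\|$, we get $Z\le2\lambda\|\zeta^0\|$. Also, (7.10) gives
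$$\sum_{k\le T}\mathbb E\|v^k\|^2\le(C\delta\lambda^2+o(1))\|\zeta^0\|^2.$$
For small $\delta$, Markov's inequality shows that, with probability at least $1/2$,
$$\max_k\|\hat\zeta^k-\zeta_*^k\|\le\tfrac1{20}\|\zeta^0\|,\qquad\max_k\|v^k\|\le\|\zeta^0\|,\qquad\|v^T\|\le\omega^{1/2}\|\zeta^0\|.$$
On this event the state stays of size $\mathcal O(\omega^2)$, so (7.7) agrees with SPDHG.

The real-linear map $\bar H$ is an orthogonal involution on coordinates $r,r+1$. Let $\zeta_+$ be the projection of $\zeta^0$ onto its $+1$ eigenspace. Changing $\varepsilon$ exchanges the eigenspaces for $+1$ and $-1$, so we can ensure $\|\zeta_+\|\ge\|\zeta^0\|/\sqrt8$. Then
$$\|\hat\zeta^T-\lambda\zeta_+\|\le4\|\zeta_+\|.$$
Coordinates $r$ and $r+1$ of $\zeta_+$ both have modulus $\|\zeta_+\|/\sqrt2$. As $\lambda\ge2^{26}$, the conclusions follow. ∎

### 7.4 Leaving the linear region

The next lemma uses the original, unbiased probabilities.

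**Lemma 7.3.** *Let $\eta$ be small in terms of $m$, and let $\omega$ be small. Suppose $\theta$ is generic and the state at some time after $t$ is $r$-loaded for some $r$, with $\omega^2\le\|\zeta^0\|\le2\lambda\omega^2$. With probability at least $\underline p\,\omega^\kappa/2$, the coordinate $|\xi|$ reaches $1/\omega$ within $\omega^{-2}$ further steps.*

*Proof.* Let $T'=\lceil\omega^{-15/8}\rceil$. Repeat the estimates of Lemma 7.2 over $T'$ steps with no bias. The terms containing $\beta_k$ vanish, and $\delta$ is replaced by $\omega^2T'=o(1)$. Thus $\max_{k\le T'}\|\hat\zeta^k-\zeta^0\|$ is $o(1)\|\zeta^0\|$ in $L^2$.

By genericity, the average of $\langle d,\operatorname{Re}(e^{\mathrm i\Omega k}\zeta^0)\rangle^2$ over $T'/2\le k\le T'$ equals
$$\frac1{2m}\sum_{l\le m}|\zeta^0_l|^2+o(1)\|\zeta^0\|^2\ \ge\ \frac{\|\zeta^0\|^2}{9m}.$$
Fix a $k$ at which the summand is at least its average. Using (7.10), we find that with probability at least $1/2$ the trajectory stays in the linear region and
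$$|\langle d,\Omega a^k\rangle|\ge\frac{\omega\|\zeta^0\|}{4\sqrt m},\qquad\|\zeta^k\|\le2\|\zeta^0\|,\qquad\|v^k\|\le C\eta\omega\|\zeta^0\|.$$

Compare this state with its image under index 2, and denote their difference by $\Delta$. By (7.7), for small $\eta$,
$$|\Delta\pi|=p_2^{-1}\big|\mu\xi^k\sin^2\eta-\langle d,\Omega a^k\rangle\sin\eta\cos\eta\big|\ge\frac{\eta\omega\|\zeta^0\|}{5\sqrt m}.$$
Also $\|(\Delta h,\Delta w)\|\le C\omega\|\zeta^0\|$. Put $\chi=\eta^{3/2}\|(\Delta h,\Delta w)\|$. For small $\eta$ and then small $\omega$, we have $\chi\le\|\Delta v\|$ and $\|\Delta v\|\ge2\omega^4$.

Now apply the same indices to both states. The function $G$ does not depend on $\xi$, and its proximal map is nonexpansive. Equation (7.1) therefore gives, everywhere in the state space,
$$\Delta v^+=M_i\Delta v+\mathcal O_*\big(\eta^{1/2}(\|\Delta v\|+\chi)\big),\qquad\chi^+\le\chi+C\eta(\|\Delta v\|+\chi).$$
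For small $\eta$, (7.2) supplies a word of length $J$ after which $|\Delta\xi|$ is at least twice the previous $\|\Delta v\|$, and again $\chi\le\|\Delta v\|$.

After $5L$ such words, $|\Delta\xi|\ge2/\omega$. One of the two trajectories then has $|\xi|\ge1/\omega$. It is generated from the state at time $k$ by a specified word of length at most $5LJ+1$ in the indices 1 and 2. This word has probability at least $\underline p\,\omega^\kappa$. ∎

### 7.5 Choosing the frequencies after the sequence

We now remove the bias by a second moment argument. Fix $m$ so that

$$\frac{100\,\ell^2}{\delta(m-1)}\le\frac{\log2}4.\tag{7.12}$$

**Lemma 7.4.** *With probability $1-o(1)$, some child with parameter $\omega$ has $|\xi^k|\ge1/\omega$ for some $k\le2\omega^{-\kappa-8}$.*

*Proof.* Fix $t\in\mathcal T$ and condition on the indices before time $t$. Call $\theta$ *ready* if it is generic and the conclusion of Lemma 7.1 holds for $(\omega,\theta,t)$. Call $t$ *good* if at least half of $\Theta$ is ready. Suppose that $t$ is good.

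Divide the next $LT$ steps into $L$ windows, and assign $r=\lceil l(m-1)/L\rceil$ to window $l$. For a ready $\theta$, define a law $\mathbb Q_\theta$ as follows. Bias successive windows as in Lemma 7.2, choosing each sign from the state at the start of the window. Stop biasing once a window fails the conclusion of that lemma or ends with $\|\zeta\|\ge\omega^2$. For all other $\theta$, use no bias.

Let $\mathcal E_\theta$ be the event that no biased window fails. Then $\mathbb Q_\theta(\mathcal E_\theta)\ge2^{-L}=\omega$. Since $\omega^{3\kappa+24}(\lambda/4)^L=1$, on $\mathcal E_\theta$ the trajectory of a ready $\theta$ satisfies the hypotheses of Lemma 7.3 at the end of some window.

Let $\mathcal L_\theta$ be the density of $\mathbb Q_\theta$ with respect to the unbiased law. Conditional on its past, one window contributes to $\mathbb E[\mathcal L_\theta\mathcal L_{\theta'}]$ the factor
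$$\prod_k\big(1+(p_1^{-1}+p_2^{-1})\beta_k\beta'_k\big)\le\exp\Big(5\varsigma\Big|\sum_k\beta_k\beta_k'\Big|\Big).$$
By (7.3) and (7.9), the exponent is always at most $100\ell^2/\delta$. It is $\mathcal O(\omega^{1/4})$ if $|\varpi_r-\varpi_r'|\ge\omega^{7/4}$.

Each $r$ is assigned to $L/(m-1)$ windows. Successive conditioning and (7.12) therefore give
$$\mathbb E[\mathcal L_\theta\mathcal L_{\theta'}]\le2\prod_{r=1}^{m-1}\Big(1+\omega^{-1/4}\,\mathbf 1\{|\varpi_r-\varpi'_r|<\omega^{7/4}\}\Big).$$
Take $\theta,\theta'$ independent and uniform in $\Theta$. Given $\theta'$ and $\theta_1,\dots,\theta_r$, the $r$th indicator has mean at most $3\omega^{1/4}$. The average of the right side is thus at most $4^m$. Consequently,
$$Y=\frac1{|\Theta|}\sum_{\theta\text{ ready}}\mathcal L_\theta\mathbf 1_{\mathcal E_\theta}$$
satisfies $\mathbb EY\ge\omega/2$ and $\mathbb EY^2\le4^m$. By Cauchy–Schwarz, $\mathbb P(Y>0)\ge4^{-m-1}\omega^2$.

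Apply Lemma 7.3 at the first window end at which some $\theta$ satisfies its hypotheses. This is a stopping time. We conclude that, conditional on the past of a good $t$, some child reaches $|\xi|\ge1/\omega$ by time $t+\omega^{-3}$ with probability at least $\omega^{\kappa+3}$.

By Lemma 7.1 and Markov's inequality, at least half of the times in $\mathcal T$ are good with probability $1-o(1)$. The trials at different times use disjoint stretches of the sequence. By successive conditioning, the probability that at least half are good and all trials fail is at most
$$(1-\omega^{\kappa+3})^{\omega^{-\kappa-5}/2}=o(1).\qquad∎$$

### 7.6 Proof of Theorem 4.5

Let $\mathcal I$ be the set of sequences such that, for every parent in the tree, the event of Lemma 7.4 occurs for infinitely many $\omega$. The tree is countable, so $\mathcal I$ has probability one. Set $\alpha=1/(\kappa+9)$.

List the given sequences so that each appears infinitely often. Having chosen $g_{j-1}$, choose a child $g_j$, with parameter $\omega=\rho_j$, such that along the $j$th listed sequence

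$$|\xi^{k_j}|>j\,k_j^\alpha\quad\text{for some }k_j.\tag{7.13}$$

This is possible with $\rho_j$ arbitrarily small.

Each fixed iterate depends continuously on the objective under locally uniform convergence of uniformly Lipschitz convex functions. By (7.4), we can make $\rho_j$ decrease so fast that $g=\lim_jg_j$ retains every strict inequality (7.13). We also require $\rho_{j+1}\le\rho_j^3$. The limit is convex and Lipschitz, so Assumption 1 holds. Since $\|Bx\|\ge\mu|\xi|$, the asserted divergence follows.

It remains to prove uniqueness. Return to the original variable $h$, and put $G=\lim_jG_j$. We have $g\ge0=g(0)$, and $g(x)>0$ whenever $s\ne0$. A feasible point has $\xi=0$ and $h=(h',0)$. If $h'\neq0$, then for large $j$,
$$G(h)\ge G_j(h)-\sum_{l>j}\rho_l\ge\rho_j^2\|h'\|-2\rho_j^3>0.$$
Thus zero is the only primal solution.

A dual solution has $\pi=0$ and satisfies $G(h)\ge-\eta\langle w,h''\rangle$ for all $h$. Suppose $w\ne0$, and take $h=-\rho_jR_\theta w/\|w\|$ with the isometry of stage $j$. Then $G_j(h)=0$, and so
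$$\rho_j^2\|w\|\le G(h)\le\rho_j\sum_{l>j}\rho_l\le2\rho_j^4.$$
This is false for large $j$. Hence the dual solution is unique too. ∎

**Table 1.** The order of choices and the behavior of SPDHG.

| | Fixed before sampling | Chosen after sampling | Almost sure behavior |
|---|---|---|---|
| [1] | problem, initial point | nothing | convergence |
| Theorem 4.1 | probabilities | quadratic problem, initial point | linear convergence |
| Theorem 4.2 | a strongly convex problem | initial point | exponential divergence |
| Theorem 4.5 | constraints, initial point | convex Lipschitz objective | unbounded iterates |
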